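# Convex reconstruction of a Robin coefficient without a prescribed resolution: optimal rates and the required number of electrodes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the recovery of a Robin transmission coefficient from noisy measurements on finitely many shunt electrodes. The known convex semidefinite reformulation of this problem requires a coefficient that is piecewise constant on a given partition, and its error bounds degenerate as the partition is refined. We prove that no partition is needed. The same program, posed over all measurable coefficients between two bounds, converges to the true coefficient as the electrode spacing and the noise level tend to zero. In smooth geometries it attains the optimal rate for every degree of Sobolev smoothness, without a regularization parameter. For noise level $\delta$ in dimension $d\ge2$, this takes $O(|\log\delta|^{d-1})$ electrodes on an arbitrarily small boundary patch.

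We also prove that $O(n)$ electrodes suffice for exact convex reconstruction on $n$ cells, in every dimension. The main tool is an exponentially accurate unique continuation estimate from shunt electrodes.

## 1. Introduction

In impedance-based corrosion detection, one drives currents through electrodes on the surface of a body and measures the resulting voltages. The unknown is a Robin coefficient $\gamma$ on an interior interface. With continuum data it is uniquely determined [15], but the problem is nonlinear and severely ill-posed.

Harrach [11, 12] found globally convergent methods for coefficients that are constant on $n$ known cells. In [12], the coefficient is recovered by minimizing the sum of its values under a convex semidefinite constraint. Brojatsch and Harrach [7] carried this over to shunt electrodes, with criteria that can be tested numerically for a given array. They left open whether these criteria hold for any finite number of electrodes. They also observed that the reconstructions stay accurate when their stability constant has dropped to machine precision, and they attributed this to a self-regularizing effect of the program.

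We prove that this effect exists and that it is of optimal order. For electrodes with spacing $h$ and noise level $\delta$, the program of [7, 12] can be solved over all measurable coefficients with values in $[a,b]$. Every minimizer then satisfies
$$
\|\gamma-\hat\gamma\|_{H^{-1/2}(\Gamma)}\le C_s\big(h+|\log\delta|^{-1}\big)^{s+1/2}\,\|\hat\gamma\|_{H^s(\Gamma)}\qquad\text{for all }s\ge0,
$$
where $\hat\gamma$ is the true coefficient on the interface $\Gamma$. A quadratic cost gives the corresponding rate in $L^2(\Gamma)$. The exponents cannot be improved. For piecewise constant coefficients we show that $O(n)$ electrodes give exact recovery, and that both criteria of [7] are met on sufficiently fine arrays.

Related semidefinite reformulations exist for the Calderón problem [13] and, with the complete electrode model, for separated inclusions [22]; see also [14]. All of them concern a fixed finite number of unknowns. Alberti, Petit and Poon [2] argue from experiments with radial conductivities that convexification is of limited use unless the ill-posedness is also addressed. For the Robin problem, our result shows that one program does both. Convergent regularizations from electrode data are known for the Calderón problem [8], but they require global minimizers of nonconvex functionals.

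For Robin boundary coefficients and continuum currents, logarithmic stability is classical [3], the Lipschitz constant is known to grow exponentially with the resolution [21], and Bayesian rates are given in [19]. With a full pair of Cauchy data one can also continue the potential to the interface and divide. Finitely many electrodes do not provide such data.

The closest result on counting electrodes is due to Alberti, Aroua, Felisi and Santacesaria [1]. In a domain with analytic boundary, they show that a class of conductivities with full-data Lipschitz constant $C_{\mathcal M}$ remains Lipschitz stable with $O((\log C_{\mathcal M})^{d-1})$ electrodes. We assume no Lipschitz stability, and we use only a smooth patch of the boundary. We also need a stronger type of estimate, because the convex constraint bounds the data misfit from one side only.

The proof has three parts. First, we keep the quadratic remainder in the usual convexity inequality. This bounds the reconstruction error by how well a single electrode potential approximates the constant $1$ on $\Gamma$. Second, we turn this approximation problem into one of unique continuation, by the duality argument of quantitative Runge approximation [20]. Third, we prove unique continuation from electrodes with an error $e^{-c/h}$. For this we combine a compactness argument in the style of [5] with a Carleman weight that has extra convexity in a thin boundary layer. Adding convexity at selected scales is a known device, see [17].

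## 2. Main results

Let $\Omega\subset\mathbb R^d$, $d\ge2$, be a bounded Lipschitz domain. Let $\Omega_1\Subset\Omega$ be a nonempty open set with Lipschitz boundary $\Gamma$, such that $\Omega_2=\Omega\setminus\overline{\Omega_1}$ is connected. The conductivity $\sigma$ equals a constant $\sigma_i>0$ on $\Omega_i$.

Given disjoint electrodes $\mathcal E_1,\dots,\mathcal E_m\subset\partial\Omega$ of positive measure, let $H^1_\square$ consist of those $v\in H^1(\Omega)$ that are constant on each electrode. We write $V\in\mathbb R^m$ for the vector of these constants, and likewise $U$ for a function $u$. For $\gamma\in L^\infty_+(\Gamma)$ and currents $I\in\mathbb R^m$, the potential $u=u^I_\gamma\in H^1_\square$ of the shunt model solves
$$
\mathcal B_\gamma(u,v):=\int_\Omega\sigma\nabla u\cdot\nabla v\,dx+\int_\Gamma\gamma uv\,ds=I\cdot V\qquad\text{for all }v\in H^1_\square .
$$
It is harmonic in $\Omega_1\cup\Omega_2$ and satisfies $[\![\sigma\partial_\nu u]\!]=\gamma u$ on $\Gamma$. Here $\nu$ points out of $\Omega_1$, and the jump is the outer value minus the inner value.

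The measurement is the symmetric matrix $\mathcal F(\gamma)$ defined by $\mathcal F(\gamma)I=U$. Completing the square gives
$$
2I\cdot V-\mathcal B_\gamma(v,v)=I^T\mathcal F(\gamma)I-\mathcal B_\gamma(v-u_\gamma^I,v-u_\gamma^I),\qquad v\in H^1_\square. \tag{1}
$$
Thus $I^T\mathcal F(\gamma)I$ is a maximum of non-increasing, weak-$*$ continuous affine functions of $\gamma$. In particular, $\mathcal F$ is non-increasing and convex in the Loewner order $\preceq$.

Fix a nonempty relatively open set $\Sigma\subset\partial\Omega$ and $\kappa\in(0,1)$. For $0<h\le1$, we call the electrodes **$h$-regular** if

- each $\mathcal E_k$ has diameter at most $h$ and contains $\partial\Omega\cap B(x_k,\kappa h)$ for some $x_k\in\partial\Omega$;
- distinct electrodes have distance at least $\kappa h$;
- each point of $\Sigma$ has distance at most $h$ from an electrode.

The number $m$ is then comparable to $h^{1-d}$.

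Fix $0<a<b$ and put $\mathcal A=\{\gamma\in L^\infty(\Gamma):a\le\gamma\le b\}$. Let $\hat\gamma\in\mathcal A$, and let $Y^\delta$ be symmetric with $\|Y^\delta-\mathcal F(\hat\gamma)\|_2\le\delta$. For $p=1$ or $p=2$ we consider the convex program
$$
\text{minimize }\int_\Gamma\gamma^p\,ds\quad\text{subject to}\quad\gamma\in\mathcal A,\quad\mathcal F(\gamma)\preceq Y^\delta+\delta\,\mathrm{Id}. \tag{2}
$$
Its feasible set is convex, weak-$*$ compact and contains $\hat\gamma$, so minimizers exist. For $p=1$, its restriction to $n$ cells of equal size is the program of [7].

To include discretized and inexact solvers, we call a feasible $\gamma$ an **$\eta$-solution**, $\eta\ge0$, if
$$
\int_\Gamma\gamma^p\,ds\le\int_\Gamma\hat\gamma^p\,ds+\eta^2 .
$$
Every minimizer is a $0$-solution. Unless stated otherwise, constants $c,C>0$ depend only on $\Omega,\Omega_1,\Sigma,\sigma,\kappa,a,b$ and on the smoothness indices involved.

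**Theorem 1.** *Let $\hat\gamma\in\mathcal A$. Let $\gamma_i$ be $\eta_i$-solutions of (2) for $h_i$-regular electrodes and noise levels $\delta_i$, where $h_i,\delta_i,\eta_i\to0$. Then $\gamma_i\to\hat\gamma$ in $H^{-1/2}(\Gamma)$ if $p=1$, and in $L^2(\Gamma)$ if $p=2$.*

No relation between the three sequences is required. Our main result gives the rate.

**Theorem 2.** *Let $\Gamma$ and $\Sigma$ be of class $C^\infty$, let the electrodes be $h$-regular, and let $0\le\delta\le\frac12$. Put $\omega=h+|\log\delta|^{-1}$, with $\omega=h$ if $\delta=0$. For every $s\ge0$, every $\hat\gamma\in\mathcal A\cap H^s(\Gamma)$ and every $\eta$-solution $\gamma$ of (2), the following holds.*

*(a) If $p=1$, then*
$$
\|\gamma-\hat\gamma\|_{H^{-1/2}(\Gamma)}\le C\omega^{s+1/2}\|\hat\gamma\|_{H^s(\Gamma)}+C\eta .
$$

*(b) If $p=2$, then*
$$
\|\gamma-\hat\gamma\|_{L^2(\Gamma)}\le C\omega^{s}\|\hat\gamma\|_{H^s(\Gamma)}+C\eta .
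$$

*(c) If $\Gamma$ and $\hat\gamma$ are real analytic, both right-hand sides can be replaced by $C(e^{-c/h}+\delta^{c}+\eta)$, with constants that also depend on $\hat\gamma$.*

The program does not depend on $s$. Taking $h$ comparable to $|\log\delta|^{-1}$ shows that $O(|\log\delta|^{d-1})$ electrodes give the rates $|\log\delta|^{-s-1/2}$ and $|\log\delta|^{-s}$. In Section 3 we show that no method has better rates in general.

**Remark.** Suppose that (2) is solved over the piecewise constant functions of an arbitrary partition. The cellwise essential supremum $\hat\gamma^+$ of $\hat\gamma$ is feasible by monotonicity. Hence every discrete minimizer is an $\eta$-solution with $\eta^2=\int_\Gamma((\hat\gamma^+)^p-\hat\gamma^p)\,ds$. Refining the partition can therefore only improve the bounds of Theorem 2. If $\hat\gamma$ is itself constant on the cells, then $\eta=0$.

For the third result, let $0<\ell\le1$ and let $\Gamma_1,\dots,\Gamma_n$, $n\ge2$, be a measurable partition of $\Gamma$. Assume that each cell has diameter at most $\ell$ and contains $\Gamma\cap B(y_j,\kappa\ell)$ for some $y_j\in\Gamma$. Then $n$ is comparable to $\ell^{1-d}$. We identify vectors in $\mathbb R^n$ with piecewise constant functions.

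The criteria of [7] ask, for each $j$ and finitely many specified $z\in[a/2,2b]^n$, for a current $I$ with
$$
\frac12\int_{\Gamma_j}(u_z^I)^2\,ds>\Theta\,\frac{2b-a}{a}\int_{\Gamma\setminus\Gamma_j}(u_z^I)^2\,ds. \tag{3}
$$
Here $\Theta=1$ in the criterion for uniqueness, and $\Theta=n-1$ in the criterion for convex reformulation.

**Theorem 3.** *Let $\Gamma$ and $\Sigma$ be of class $C^\infty$, and let the electrodes be $h$-regular.*

*(a) If $h\le c\ell$ and $\hat\gamma\in[a,b]^n$, then every solution $\gamma$ of*
$$
\text{minimize }\sum_{j=1}^n\gamma_j\quad\text{subject to}\quad\gamma\in[a,b]^n,\quad\mathcal F(\gamma)\preceq Y^\delta+\delta\,\mathrm{Id}
$$
*satisfies $\|\gamma-\hat\gamma\|_\infty\le e^{C/\ell}\delta$. In particular, $O(n)$ electrodes suffice for uniqueness and exact convex reformulation.*

*(b) Let $\varepsilon>0$. Condition (3) can be met for all $j$ and all $z\in[a/2,2b]^n$ if $\Theta=1$ and $h\le c\ell$, or if $\Theta=n-1$ and $h\le c_\varepsilon\ell^{1+\varepsilon}$.*

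### 2.1. A converse monotonicity inequality

Every feasible $\gamma$ satisfies $\mathcal F(\gamma)\preceq\mathcal F(\hat\gamma)+2\delta\,\mathrm{Id}$. The next lemma turns this one-sided information into norm estimates. We fix a bounded extension operator $E:H^{1/2}(\Gamma)\to H^1_0(\Omega)$. Its range lies in $H^1_\square$ for all electrodes.

**Lemma 1.** *Let $\gamma,\hat\gamma\in\mathcal A$ satisfy $\mathcal F(\gamma)\preceq\mathcal F(\hat\gamma)+2\delta\,\mathrm{Id}$. Let $I\in\mathbb R^m$ and $\hat u=u^I_{\hat\gamma}$. Then*
$$
\int_\Gamma(\hat\gamma-\gamma)\psi^2\,ds\le C\|\psi-\hat u\|^2_{H^{1/2}(\Gamma)}+2\delta|I|^2\qquad\text{for all }\psi\in H^{1/2}(\Gamma). \tag{4}
$$
*Moreover,*
$$
c\|\gamma-\hat\gamma\|^2_{H^{-1/2}(\Gamma)}\le\int_\Gamma(\gamma-\hat\gamma)\,ds+C\|1-\hat u\|^2_{H^{1/2}(\Gamma)}+2\delta|I|^2, \tag{5}
$$
$$
\tfrac12\|\gamma-\hat\gamma\|^2_{L^2(\Gamma)}\le\int_\Gamma(\gamma^2-\hat\gamma^2)\,ds+C\|\hat\gamma^{1/2}-\hat u\|^2_{L^2(\Gamma)}+4\delta|I|^2. \tag{6}
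$$

*Proof.* Subtract the identities (1) for $\gamma$ and $\hat\gamma$, and drop the nonpositive term containing $\mathcal B_\gamma$. This gives
$$
\int_\Gamma(\hat\gamma-\gamma)v^2\,ds\le I^T(\mathcal F(\gamma)-\mathcal F(\hat\gamma))I+\mathcal B_{\hat\gamma}(v-\hat u,v-\hat u). \tag{7}
$$
The choice $v=\hat u+E(\psi-\hat u|_\Gamma)$ proves (4).

Put $\beta=\gamma-\hat\gamma$, so that $|\beta|\le b$. With $\psi=1+\varphi$, (4) yields
$$
-2\int_\Gamma\beta\varphi\,ds-C\|\varphi\|^2_{H^{1/2}}\le\int_\Gamma\beta\,ds+C\|1-\hat u\|^2_{H^{1/2}}+2\delta|I|^2 .
$$
The supremum of the left side over $\varphi\in H^{1/2}(\Gamma)$ is $C^{-1}\|\beta\|^2_{H^{-1/2}}$. This proves (5).

Finally, put $q=\hat\gamma^{1/2}-\hat u$ on $\Gamma$. Then $\hat\gamma=\hat u^2+2\hat\gamma^{1/2}q-q^2$. Using (4) with $\psi=\hat u$, we obtain
$$
\|\beta\|_{L^2}^2-\int_\Gamma(\gamma^2-\hat\gamma^2)\,ds=-2\int_\Gamma\beta\hat\gamma\,ds\le4\delta|I|^2+4\sqrt b\,\|\beta\|_{L^2}\|q\|_{L^2}+2b\|q\|_{L^2}^2 .
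$$
Young's inequality gives (6). ∎

The current $I$ may depend on the unknown $\hat\gamma$, since it enters only the analysis. It remains to approximate $1$ and $\hat\gamma^{1/2}$ by potentials whose currents are not too large.

### 2.2. Convergence in Lipschitz geometries

We begin with the dual form of the approximation problem.

**Lemma 2.** *Let $\gamma\in\mathcal A$, $\alpha>0$ and $\Psi\in H^1_\square$. Let $(\cdot,\cdot)_X$ be a continuous, symmetric, positive semidefinite form on $H^1_\square$. Let $I$ minimize $\|\Psi-u^I_\gamma\|_X^2+\alpha|I|^2$, and denote the minimum by $J^2$. Put $q=\Psi-u^I_\gamma$, and define $v\in H^1_\square$ by*
$$
\mathcal B_\gamma(v,w)=(q,w)_X\qquad\text{for all }w\in H^1_\square .
$$
*Then $I$ depends linearly on $\Psi$, and*
$$
|V|^2\le\alpha J^2,\qquad\mathcal B_\gamma(v,v)\le J\|v\|_X,\qquad J^2=\mathcal B_\gamma(v,\Psi).
$$

*Proof.* The minimizer is characterized by the linear equations $(q,u_\gamma^{I'})_X=\alpha I\cdot I'$ for all $I'\in\mathbb R^m$. The left side equals $\mathcal B_\gamma(v,u_\gamma^{I'})=V\cdot I'$. Hence $V=\alpha I$, which gives the first inequality. The second is the Cauchy–Schwarz inequality. Finally, $J^2=(q,q+u_\gamma^I)_X=(q,\Psi)_X=\mathcal B_\gamma(v,\Psi)$. ∎

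We call $v\in H^1_\square$ **passive** in an open set $O\subset\mathbb R^d\setminus\overline{\Omega_1}$ if $\int_\Omega\nabla v\cdot\nabla w\,dx=0$ for all $w\in H^1_\square$ with support in $O$. Such a function is harmonic in $\Omega\cap O$ and sends no net current through any electrode in $O$.

The next lemma shows that passive functions with small voltages vanish in the limit of fine arrays; compare the approximation results in [16]. We allow a perturbed Laplacian so that the lemma also applies after flattening the boundary.

**Lemma 3.** *Let $G$ be a bounded Lipschitz domain or a half-space, and let $B$ be a ball centred on $\partial G$. Consider electrodes on $\partial G$ that are $h_i$-regular for the patch $\partial G\cap B$, with $h_i\to0$. Let $A_i$ be matrix fields that converge uniformly to $\mathrm{Id}$. Suppose that*

- *$v_i\rightharpoonup v$ in $H^1(G\cap B)$;*
- *$v_i$ is constant on each electrode, and these constants tend to zero uniformly;*
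- *$\int_{G\cap B}A_i\nabla v_i\cdot\nabla w\,dx=0$ for all Lipschitz functions $w$ that have compact support in $B$ and are constant on each electrode.*

*Then $v=0$.*

*Proof.* For an $h$-regular array and $\varphi\in C_c^\infty(B)$, define
$$
\vartheta_k(x)=\max\Big\{0,\,1-\frac{2\operatorname{dist}(x,\mathcal E_k)}{\kappa h}\Big\},\qquad\varphi_h=\varphi+\sum_k\vartheta_k\,(\varphi(x_k)-\varphi). \tag{8}
$$
The sets $\{\vartheta_k>0\}$ are disjoint and lie within distance $2h$ of $x_k$. Hence $\varphi_h$ is constant on each electrode, and $|\nabla\varphi_h|\le C\|\nabla\varphi\|_\infty$. For small $h$ it has compact support in $B$. It differs from $\varphi$ only on a set of volume $O(h)$, so $\nabla\varphi_h\to\nabla\varphi$ in $L^2$. Testing with $\varphi_{h_i}$ gives
$$
\int_{G\cap B}\nabla v\cdot\nabla\varphi\,dx=0\qquad\text{for all }\varphi\in C_c^\infty(B).
$$

Let $B'\Subset B$ be a ball. The balls $B(x_k,3h_i)$ that meet $B'$ cover $\partial G\cap B'$. Let $V_{i,k}$ be the value of $v_i$ on $\mathcal E_k$. Since $v_i-V_{i,k}$ vanishes on $\partial G\cap B(x_k,\kappa h_i)$, the scaled Poincaré and trace inequalities give, for large $i$,
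$$
\|v_i-V_{i,k}\|^2_{L^2(\partial G\cap B(x_k,3h_i))}\le Ch_i\|\nabla v_i\|^2_{L^2(G\cap B(x_k,Ch_i))}.
$$
These balls have bounded overlap. Summation shows that $v_i\to0$ in $L^2(\partial G\cap B')$.

Thus $v$ has zero trace on $\partial G\cap B$, and its extension by zero is harmonic in $B$. This extension vanishes on an open set, so $v=0$. ∎

*Proof of Theorem 1.* Fix $\psi\in H^{1/2}(\Gamma)$. For the $i$-th array, apply Lemma 2 with the coefficient $\hat\gamma$, with $\Psi=E\psi$ and $\alpha_i=\delta_i+h_i$, and with the $H^{1/2}(\Gamma)$ inner product of traces. Then $J_i\le\|\psi\|_{H^{1/2}}$, the $v_i$ are bounded in $H^1(\Omega)$, and $|V_i|\to0$.

Each $v_i$ is harmonic in $\Omega_1$ and passive outside $\overline{\Omega_1}$. By Lemma 3, every weak accumulation point vanishes near a point of $\Sigma$. It then vanishes in the connected set $\Omega_2$, hence on $\Gamma$, and hence in $\Omega_1$. So $v_i\rightharpoonup0$, and
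$$
\|\psi-u_{\hat\gamma}^{I_i}\|^2_{H^{1/2}(\Gamma)}+\delta_i|I_i|^2\le J_i^2=\mathcal B_{\hat\gamma}(v_i,\Psi)\to0 .
$$
For $p=1$, take $\psi=1$ and use (5). For $p=2$, (6) gives $\limsup_i\|\gamma_i-\hat\gamma\|_{L^2}\le C\|\hat\gamma^{1/2}-\psi\|_{L^2}$, and $H^{1/2}(\Gamma)$ is dense in $L^2(\Gamma)$. ∎

### 2.3. Unique continuation from finitely many electrodes

From now on, $\Gamma$ and $\Sigma$ are smooth. We first show that a passive function with small voltages gains a fixed small factor over a bounded number of electrode spacings.

**Lemma 4.** *Let $\Sigma'\subset\Sigma$ be compact and $\varepsilon>0$. There is $\varepsilon'>0$ with the following property. If $y\in\Sigma'$, $r\le\varepsilon'$, $h\le\varepsilon'r$, the electrodes are $h$-regular, and $v$ is passive in $B(y,4r)$, then*
$$
\|v\|^2_{L^2(\Omega\cap B(y,r))}\le\varepsilon\|v\|^2_{L^2(\Omega\cap B(y,4r))}+\frac{r^d}{\varepsilon'}|V|^2 .
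$$

*Proof.* Otherwise there is a counterexample $v_i$ for each $\varepsilon'=1/i$. Translate, rotate and dilate so that $y=0$, $r=1$, and the domain is $\{x_d>f_i(x')\}$ inside $B(0,4)$, where $f_i\to0$ in $C^1$. The rescaled spacings $h_i$ tend to zero. Normalize $v_i$ to have $L^2$ norm one on the part of the domain in $B(0,4)$. Then $|V_i|^2\le1/i$, and the squared norm on the part in $B(0,1)$ exceeds $\varepsilon$.

Choose $\varphi\in C_c^\infty(B(0,4))$ equal to one near $\overline{B(0,3)}$, and define $\varphi_{h_i}$ by (8). The function $\varphi_{h_i}^2v_i$ is constant on each electrode, so it is an admissible test function. The resulting Caccioppoli inequality bounds $v_i$ in $H^1$ on the part of the domain in $B(0,3)$.

Flatten the boundary by $(x',x_d)\mapsto(x',x_d-f_i(x'))$. For large $i$, the images of the electrodes meeting $B(0,3)$ are $2h_i$-regular for the flat patch in $B(0,2)$, with $\kappa/4$ in place of $\kappa$. By Lemma 3 and Rellich's theorem, the transformed functions tend to zero in $L^2$ on the half-ball of radius $2$. This contradicts the lower bound $\varepsilon$. ∎

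The following Carleman estimate turns this fixed gain into exponential decay. The term $\tau^4e^{-\tau t}$ is essential, because a cutoff at distance $1/\tau$ from the boundary produces errors of order $\tau^4$.

**Lemma 5.** *Let $t$ be smooth with $|\nabla t|=1$ near a compact set $Z\subset\mathbb R^d$, and let $x_0\in\mathbb R^d$. There are $L,\tau_0\ge1$ such that, for $\tau\ge\tau_0$, the weights*
$$
\phi_+=\tau(t+Lt^2)+\tfrac18e^{-\tau t},\qquad\phi_-=\tau(-t+Lt^2-|x-x_0|^2)+\tfrac18e^{-\tau t}
$$
*satisfy*
$$
\int(\tau^3+\tau^4e^{-\tau t})\,e^{2\phi_\pm}z^2\,dx\le16\int e^{2\phi_\pm}|\Delta z|^2\,dx
$$
*for all smooth $z$ supported in $Z\cap\{0<t\le1/(32L)\}$. For $\phi_-$ we also require $|x-x_0|\le1/32$ on the support.*

*Proof.* Write $\phi=\phi_\pm$, $w=e^\phi z$ and $\mu=2L\tau+\frac18\tau^2e^{-\tau t}$. On the support of $z$ we have $|\nabla\phi\mp\tau\nabla t|\le\tau/4$. Differentiation gives
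$$
\nabla^2\phi=\mu\,\nabla t\otimes\nabla t+O(\tau),\qquad\Delta^2\phi=\tfrac18\tau^4e^{-\tau t}+O(\tau\mu)\le(\tau^2+C\tau)\mu ,
$$
with constants independent of $L\ge1$.

Split $e^\phi\Delta z=P_sw+P_aw$, where $P_s=\Delta+|\nabla\phi|^2$ and $P_a=-2\nabla\phi\cdot\nabla-\Delta\phi$. Integration by parts gives
$$
2\int P_sw\,P_aw\,dx=\int4\nabla^2\phi(\nabla w,\nabla w)+\big(4\nabla^2\phi(\nabla\phi,\nabla\phi)-\Delta^2\phi\big)w^2\,dx .
$$
Since $4(\nabla\phi\cdot\nabla t)^2\ge\frac94\tau^2$, it follows for large $\tau$ that
$$
\|e^\phi\Delta z\|^2\ge\|P_sw\|^2+\tau^2\int\mu w^2\,dx-C\tau\|\nabla w\|^2-C\tau^3\|w\|^2 ,
$$
where the norms are those of $L^2$. Also $\|\nabla w\|^2\le\|P_sw\|\|w\|+2\tau^2\|w\|^2$. By Young's inequality,
$$
\|e^\phi\Delta z\|^2\ge\tau^2\int\mu w^2\,dx-C'\tau^3\|w\|^2
$$
with $C'\ge1$ independent of $L$. For $L=C'$, the right side is at least $\frac12\tau^2\int\mu w^2\,dx$. ∎

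Let $D_N=\{x:\operatorname{dist}(x,\Omega_1)<1/N\}$. On $\Omega_2$ we write $t=\operatorname{dist}(x,\Gamma)$.

**Lemma 6.** *There are $c_0,C_0>0$, $N_0\ge1$ and a collar $T=\{x\in\Omega_2:t<t_1\}$ with the following property. If the electrodes are $h$-regular, $N_0\le N\le c_0/h$, and $v$ is passive outside $\overline{D_N}$, then*
$$
N\|v\|^2_{L^2(\Gamma)}+N^2\int_Te^{Nt}v^2\,dx\le C\big(\|v\|^2_{H^1(\Omega)}+e^{C_0N}|V|^2\big). \tag{9}
$$

*Proof.* Abbreviate $\|v\|=\|v\|_{H^1(\Omega)}$. Fix a smooth function $\chi$ with $\chi=0$ on $(-\infty,1]$ and $\chi=1$ on $[2,\infty)$.

*Step 1: from the electrodes to an interior ball.* Fix $x_0\in\Sigma$ and put $\tilde t=\operatorname{dist}(x,\partial\Omega)$ in $\Omega$. Choose $r_0\in(0,1)$ so small that $\overline{B(x_0,4r_0)}$ misses $\overline{\Omega_1}$ and meets $\partial\Omega$ only in $\Sigma$, and that Lemma 5 applies to $\tilde t$ and $\phi=\phi_-$ in $\Omega\cap B(x_0,4r_0)$. For large $N_0$, the function $v$ is passive in this ball. For large $\tau$ define
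$$
Q(\lambda)=\int_{\Omega\cap B(x_0,3r_0)\cap\{\tau\tilde t<\lambda\}}e^{2\phi}v^2\,dx,\qquad\mathcal R=e^{-2\tau r_0^2}\|v\|^2 .
$$
We have $\phi\le\frac18-\tau|x-x_0|^2$ and $|\nabla\phi|\le2\tau$. In particular, $e^{2\phi}$ varies by a bounded factor over distances $O(1/\tau)$.

Apply Lemma 5 to $z=\chi(\tau\tilde t)\zeta v$, where $\zeta\in C_c^\infty(B(x_0,4r_0))$ equals one on $B(x_0,3r_0)$. Since $v$ is harmonic, $\Delta z$ contains only terms with a derivative on the cutoffs. The region outside $B(x_0,2r_0)$ contributes at most $C\tau^4\mathcal R$ to the right side. Inside that ball, $\Delta z$ is supported in $\{1\le\tau\tilde t\le2\}$. Interior gradient estimates on balls of radius $1/(2\tau)$ bound this contribution by $C\tau^4Q(3)$. Dividing by $\tau^4$ and adding the layer $\{\tau\tilde t<2\}$, we obtain
$$
Q(16)+\tau^{-1}Q(\infty)\le C_1Q(3)+C\mathcal R. \tag{10}
$$

Next, cover $\Omega\cap B(x_0,2r_0)\cap\{\tau\tilde t<3\}$ by balls of radius $r=4/\tau$ with $1/\tau$-separated centres on $\partial\Omega\cap B(x_0,2r_0+3/\tau)$. The concentric balls of radius $4r$ have bounded overlap. Their intersections with $\Omega$ lie in the domain of integration of $Q(16)$. Summing Lemma 4 over these balls gives
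$$
Q(3)\le C_2\varepsilon\,Q(16)+C\mathcal R+C_\varepsilon|V|^2, \tag{11}
$$
provided that $4/\tau\le\varepsilon'$ and $h\le4\varepsilon'/\tau$. The constants $C_1,C_2$ do not depend on $\varepsilon$.

Fix $\varepsilon=1/(2C_1C_2)$. Then (10) and (11) imply $Q(\infty)\le C\tau(\mathcal R+|V|^2)$. On a fixed ball $B_0\Subset\Omega\cap B(x_0,r_0^2/4)$ we have $\phi\ge-\tau r_0^2/2$. Hence
$$
\|v\|_{L^2(B_0)}^2\le C\tau\big(e^{-\tau r_0^2}\|v\|^2+e^{\tau r_0^2}|V|^2\big)\qquad\text{for }C\le\tau\le c/h. \tag{12}
$$

*Step 2: propagation through $\Omega_2$.* Choose $t_0>0$ so small that $\{0<t<2t_0\}$ is a smooth collar of $\Gamma$ at positive distance from $B_0$ and $\partial\Omega$, and that Lemma 5 applies to $\phi_+$ for $t\le t_0$. Take $N_0\ge16/t_0$. Then $v$ is harmonic in $\Omega_2\cap\{t>t_0/8\}$. This set is homeomorphic to $\Omega_2$ and hence connected.

Let $K=\{t_0/4<t<t_0\}$. Interior propagation of smallness for harmonic functions [4, Section 5], together with interior regularity, gives a fixed $\theta\in(0,1)$ with
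$$
\|v\|_{H^2(K)}\le C\|v\|_{L^2(B_0)}^\theta\|v\|^{1-\theta}.
$$
With (12) and Young's inequality, this yields $\|v\|_{H^2(K)}\le C(e^{-c\tau}\|v\|+e^{C\tau}|V|)$. Take for $\tau$ a sufficiently large fixed multiple of $N$, which is allowed if $c_0$ is small and $N_0$ is large. Then
$$
e^{4Nt_0}\|v\|^2_{H^2(K)}\le C\big(\|v\|^2+e^{C_0N}|V|^2\big). \tag{13}
$$

*Step 3: up to the interface.* Let $\zeta=\zeta(t)$ now be a smooth cutoff that equals one for $t\le t_1:=t_0/2$ and zero for $t\ge3t_0/4$. Apply Lemma 5 with $\phi_+$ and $\tau=N$ to
$$
z=\chi(Nt-1)\,\zeta\,\partial_iv,\qquad i=1,\dots,d .
$$
Here $Nt\le\phi_+\le2Nt+1$, so the left side is at least $N^4\int e^{Nt}z^2\,dx$. The function $\partial_iv$ is harmonic for $Nt>1$. Therefore the layer $\{2\le Nt\le3\}$ contributes at most $CN^4\|v\|^2$ to the right side, again by interior estimates. The remaining contribution comes from $K$ and is bounded by (13). Since $e^{Nt}$ is bounded for $Nt\le3$, we conclude that
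$$
\int_{\{0<t<t_0\}}e^{Nt}|\nabla(\zeta v)|^2\,dx\le C\big(\|v\|^2+e^{C_0N}|V|^2\big).
$$
Finally, if $w(t_0)=0$, then integrating $(e^{Nt}w^2)'$ and using Young's inequality gives
$$
Nw(0)^2+\frac{N^2}2\int_0^{t_0}e^{Nt}w^2\,dt\le2\int_0^{t_0}e^{Nt}|w'|^2\,dt .
$$
Apply this to $\zeta v$ along the normals of $\Gamma$ and integrate over $\Gamma$. This proves (9). ∎

### 2.4. Quantitative Runge approximation and the convergence rates

In Lemma 7 and Corollary 1, the electrodes are $h$-regular, $N_0\le N\le c_0/h$, and $\gamma\in\mathcal A$.

**Lemma 7.** *Let $\Psi\in H^1(\Omega)$ be harmonic in $\Omega_1$, smooth up to $\Gamma$ on both sides, and compactly supported in $\overline{\Omega_1}\cup T$. Put $\psi=\Psi|_\Gamma$ and $g=[\![\sigma\partial_\nu\Psi]\!]$. There is a current $I$, depending linearly on $\Psi$, such that $q=\Psi-u_\gamma^I$ and*
$$
J^2:=\|q\|^2_{H^1(D_N)}+N\|q\|^2_{L^2(\Gamma)}+e^{-C_0N}|I|^2
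$$
*satisfy*
$$
J\le CN^{-1}\|e^{-Nt/2}\Delta\Psi\|_{L^2(T)}+CN^{-1/2}\|\gamma\psi-g\|_{L^2(\Gamma)}. \tag{14}
$$

*Proof.* Apply Lemma 2 with $\|w\|_X^2=\|w\|^2_{H^1(D_N)}+N\|w\|^2_{L^2(\Gamma)}$ and $\alpha=e^{-C_0N}$. The function $v$ is passive outside $\overline{D_N}$, and $e^{C_0N}|V|^2\le J^2$. Coercivity and (9) give
$$
\|v\|^2_{H^1(\Omega)}\le CJ\|v\|_X\le CJ\big(\|v\|_{H^1(\Omega)}+J\big).
$$
Thus $\|v\|_{H^1(\Omega)}\le CJ$, and the left side of (9) is at most $CJ^2$. By Green's formula,
$$
J^2=\mathcal B_\gamma(v,\Psi)=\int_\Gamma(\gamma\psi-g)v\,ds-\sigma_2\int_Tv\,\Delta\Psi\,dx .
$$
The Cauchy–Schwarz inequality proves (14). ∎

For $\psi,g\in C^\infty(\Gamma)$ and an integer $k\ge1$, put
$$
S_j=\|\psi\|_{H^j(\Gamma)}+\|g\|_{H^{j-1}(\Gamma)},\qquad R_k=\sum_{j=k}^{k+d+3}N^{-j}S_j .
$$

**Corollary 1.** *Given $\psi,g\in C^\infty(\Gamma)$ and $k\ge1$, there is a function $\Psi$ as in Lemma 7, depending linearly on $(\psi,g)$, for which*
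$$
J\le CN^{1/2}R_k+CN^{-1/2}\|\gamma\psi-g\|_{L^2(\Gamma)}. \tag{15}
$$
*If $g=\gamma\psi$, then also*
$$
\|q\|_{L^\infty(\Gamma)}\le CN^{(d-1)/2}R_k. \tag{16}
$$

*Proof.* In $\Omega_1$, let $\Psi$ be the harmonic extension of $\psi$. Its normal derivative $\Lambda\psi$ satisfies $\|\Lambda\psi\|_{H^l}\le C\|\psi\|_{H^{l+1}}$ by elliptic regularity.

In the coordinates $x=y+t\nu(y)$ on $T$ we have $\Delta=\partial_t^2+H(y,t)\partial_t+L_t$. Here $H$ is smooth, and $L_t$ is a smooth family of second-order differential operators on $\Gamma$. Put
$$
P=\sum_{j=0}^{k+1}f_j(y)t^j,\qquad f_0=\psi,\qquad f_1=(\sigma_1\Lambda\psi+g)/\sigma_2 .
$$
Determine $f_2,\dots,f_{k+1}$ by requiring that the Taylor coefficients of $\Delta P$ of orders $0,\dots,k-1$ in $t$ vanish. Then $f_j$ is a sum of a smooth multiple of $f_{j-1}$ and of operators of order at most two applied to $f_0,\dots,f_{j-2}$. By induction, $\|f_j\|_{H^l}\le CS_{j+l}$.

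In $\Omega_2$, let $\Psi$ be $P$ times a fixed cutoff in $t$ that equals one near $0$ and is supported in $\{t<t_1\}$. For $0\le l\le d$, Taylor's formula gives
$$
\|\Delta\Psi(\cdot,t)\|_{H^l(\Gamma)}\le C\big(t^kS_{k+l+2}+t^{k+1}S_{k+l+3}\big)\le CN^{l+2}(1+Nt)^{k+1}R_k. \tag{17}
$$
The derivatives of the cutoff are covered by this bound, since they occur only where $t\ge c$. Inserting (17) with $l=0$ into (14) proves (15).

Now let $g=\gamma\psi$. The scaled Sobolev inequality on $\Gamma$ reads $\|f\|_{L^\infty}\le CN^{(d-1)/2}(\|f\|_{L^2}+N^{-d}\|f\|_{H^d})$. Together with (17), it gives
$$
|\Delta\Psi|\le CN^{2+(d-1)/2}R_k\qquad\text{for }0<t<1/N .
$$
For $w\in H^1_0(D_N)$ we have $\mathcal B_\gamma(q,w)=-\sigma_2\int_Tw\,\Delta\Psi\,dx$. Test with $\pm\varphi\min\{q_\pm/\varepsilon,1\}$, where $0\le\varphi\in C_c^\infty(D_N)$, and let $\varepsilon\to0$. The term on $\Gamma$ is nonnegative. Hence the positive and negative parts of $q$ satisfy $-\nabla\cdot(\sigma\nabla q_\pm)\le\sigma_2|\Delta\Psi|\mathbf 1_T$ weakly in $D_N$.

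The local boundedness theorem for subsolutions [9, Theorem 8.17] now gives, for $y\in\Gamma$,
$$
\|q\|_{L^\infty(B(y,1/(2N)))}\le CN^{d/2}\|q\|_{L^2(B(y,1/N))}+CN^{-2}\|\Delta\Psi\|_{L^\infty(T\cap D_N)} .
$$
Integration along the normals on both sides of $\Gamma$ shows that
$$
\|q\|^2_{L^2(B(y,1/N))}\le CN^{-1}\|q\|^2_{L^2(\Gamma)}+CN^{-2}\|\nabla q\|^2_{L^2(D_N)}\le CN^{-2}J^2 .
$$
With (15), this proves (16). ∎

*Proof of Theorem 2.* Put $N=c_1/\omega$, where $c_1=\min\{c_0,(C_0+1)^{-1}\}$. Then $N\le c_0/h$ and $\delta Ne^{C_0N}\le1$. If $N<N_0$, then $\omega$ is bounded below, and the assertions follow from $a\le\gamma,\hat\gamma\le b$. So assume $N\ge N_0$.

We apply Lemma 7 and Corollary 1 with the coefficient $\hat\gamma$. The resulting potential $\hat u=u^I_{\hat\gamma}$ satisfies
$$
\|\psi-\hat u\|^2_{H^{1/2}(\Gamma)}\le CJ^2,\qquad\|\psi-\hat u\|^2_{L^2(\Gamma)}+\delta|I|^2\le J^2/N. \tag{18}
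$$
Let $\Pi_N$ be the spectral projection of the Laplace–Beltrami operator $-\Delta_\Gamma$ onto the eigenvalues at most $N^2$. Then
$$
\|f-\Pi_Nf\|_{L^2}\le CN^{-s}\|f\|_{H^s},\qquad\|\Pi_Nf\|_{H^j}\le CN^{j-s}\|f\|_{H^s}\quad(j\ge s).
$$
Fix an integer $k\ge s+1$, and note that $\|\hat\gamma\|_{H^s}\ge c$.

(a) Take $\psi=1$ and $g=\Pi_N\hat\gamma$. Then $R_k\le CN^{-s-1}\|\hat\gamma\|_{H^s}$ and $\|\hat\gamma\psi-g\|_{L^2}\le CN^{-s}\|\hat\gamma\|_{H^s}$. By (15),
$$
J\le CN^{-s-1/2}\|\hat\gamma\|_{H^s}.
$$
The assertion follows from (5) and (18).

(b) If $\Phi$ is smooth on $[a,b]$, then $\|\Phi(\hat\gamma)\|_{H^s}\le C_\Phi(1+\|\hat\gamma\|_{H^s})$. This is the composition estimate [6, Theorem 2.87], applied in local charts. Thus $\hat\gamma^{1/2}$ and $\hat\gamma^{3/2}$ have $H^s$ norm at most $C\|\hat\gamma\|_{H^s}$.

Take $\psi=\Pi_N(\hat\gamma^{1/2})$ and $g=\Pi_N(\hat\gamma^{3/2})$. Since $\hat\gamma\psi-g=\hat\gamma(\psi-\hat\gamma^{1/2})+(\hat\gamma^{3/2}-g)$, we have
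$$
R_k+\|\psi-\hat\gamma^{1/2}\|_{L^2}+\|\hat\gamma\psi-g\|_{L^2}\le CN^{-s}\|\hat\gamma\|_{H^s}.
$$
Hence $N^{-1/2}J\le CN^{-s}\|\hat\gamma\|_{H^s}$ by (15). The assertion follows from (6) and (18).

(c) Take $\psi=1$ for $p=1$ and $\psi=\hat\gamma^{1/2}$ for $p=2$, and put $g=\hat\gamma\psi$. By analytic elliptic regularity, $\Lambda\psi$ is analytic. The Cauchy–Kovalevskaya theorem gives a harmonic function near $\Gamma$ with Cauchy data $\psi$ and $(\sigma_1\Lambda\psi+g)/\sigma_2$. Use this function, with a cutoff, in place of $P$. Then $\Psi$ is independent of $N$, and $\Delta\Psi=0$ for $0<t<t_*$ with some $t_*>0$. By (14),
$$
J\le Ce^{-t_*N/2}\le C(e^{-c/h}+\delta^c).
$$
We conclude with (5), (6) and (18). ∎

### 2.5. The number of electrodes for a given resolution

*Proof of Theorem 3.* Choose $\psi_j\in C^\infty(\Gamma)$ supported in $\Gamma\cap B(y_j,\kappa\ell)$, with $\|\psi_j\|_{L^2}=1$ and $\|\psi_j\|_{H^i}\le C_i\ell^{-i}$. Let $z\in[a/2,2b]^n$. We use Section 2.4 with the bounds $a/2$ and $2b$, and we assume $\max\{N_0,1/\ell\}\le N\le c_0/h$.

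For $\xi\in\mathbb R^n$, the functions $\psi=\sum_j\xi_j\psi_j$ and $g=z\psi$ are smooth. Since the supports of the $\psi_j$ are disjoint, $R_k\le C_k(N\ell)^{-k}|\xi|$. Let $I_j$ be the current that Corollary 1 assigns to $(\psi_j,z\psi_j)$. On $\Gamma$, put $u_j=u_z^{I_j}$ and $q_j=\psi_j-u_j$. By (15),
$$
\|q_j\|_{L^2(\Gamma)}\le C_k(N\ell)^{-k},\qquad|I_j|^2\le C_kNe^{C_0N}. \tag{19}
$$

(a) Take $z=\hat\gamma$ and $k=d$. By linearity and (16),
$$
\Big\|\sum_j\xi_jq_j\Big\|_{L^\infty(\Gamma)}\le CN^{(d-1)/2}(N\ell)^{-d}|\xi|\le C\ell^{(1-d)/2}(N\ell)^{-1}|\xi| .
$$
Taking the supremum over a countable dense set of unit vectors $\xi$ gives
$$
\sum_jq_j^2\le C\ell^{1-d}(N\ell)^{-2}\qquad\text{almost everywhere on }\Gamma. \tag{20}
$$

Let $\beta=\gamma-\hat\gamma\in\mathbb R^n$ and $\mathcal N=\{j:\beta_j<0\}$. Minimality gives $\sum_j\beta_j\le0$, and hence $\sum_{j\in\mathcal N}\beta_j\le-\frac12\|\beta\|_1$. Take $N=C_*/\ell$ with a large constant $C_*$, which is allowed if $h\le c_0\ell/C_*$. Then $\|q_j\|_{L^2}\le\frac14$. Using (20) and $|\Gamma_j|\le C\ell^{d-1}$, we obtain
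$$
\begin{aligned}
\sum_{j\in\mathcal N}\int_\Gamma\beta u_j^2\,ds&=\sum_{j\in\mathcal N}\beta_j\Big(1-2\int_\Gamma\psi_jq_j\,ds\Big)+\int_\Gamma\beta\sum_{j\in\mathcal N}q_j^2\,ds\\
&\le\Big(-\frac14+\frac C{C_*^2}\Big)\|\beta\|_1\le-\frac18\|\beta\|_1 .
\end{aligned}
$$
By (4) with $\psi=u_j$, the left side is at least $-2\delta\sum_j|I_j|^2$. With (19) and $n\le C\ell^{1-d}$, it follows that $\|\beta\|_1\le e^{C/\ell}\delta$.

(b) If $\|q_j\|_{L^2}\le\frac14$, then
$$
\int_{\Gamma_j}u_j^2\,ds\ge\frac9{16},\qquad\int_{\Gamma\setminus\Gamma_j}u_j^2\,ds\le\|q_j\|_{L^2}^2 .
$$
So (3) holds as soon as $\|q_j\|_{L^2}\le c\,\Theta^{-1/2}$. By (19), it suffices to take $N=C_k'\Theta^{1/(2k)}/\ell$ with $C_k'$ large. For $\Theta=1$, this is allowed if $h\le c\ell$. For $\Theta=n-1\le C\ell^{1-d}$ and $k\ge(d-1)/(2\varepsilon)$, it is allowed if $h\le c_\varepsilon\ell^{1+\varepsilon}$. ∎

## 3. Optimality for concentric balls

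We now test Theorem 2 on $\Omega=B(0,1)$ and $\Omega_1=B(0,\rho)$ with $0<\rho<1$. For $d=2$, this is the geometry of the numerical experiments in [7]. The use of angular oscillations follows Mandache [18].

**Theorem 4.** *Let $s\ge0$. For every integer $M\ge1$ there are $\gamma_\pm\in\mathcal A$ with*
$$
\|\gamma_\pm\|_{H^s}\le C,\qquad\|\gamma_+-\gamma_-\|_{L^2}\ge cM^{-s},\qquad\|\gamma_+-\gamma_-\|_{H^{-1/2}}\ge cM^{-s-1/2},
$$
*which have the same cost in (2) and the following properties.*

*(a) For arbitrary electrodes, $\|\mathcal F(\gamma_+)-\mathcal F(\gamma_-)\|_2\le Ce^{-cM}\|\mathcal F(a)\|_2$. For $h$-regular electrodes, $\|\mathcal F(a)\|_2\le Ch^{1-d}$.*

*(b) If the electrodes are $h$-regular and $M\ge C/h$, then the feasible sets of (2) for the exact data of $\gamma_+$ and of $\gamma_-$ have Hausdorff distance at most $be^{-1/h}$ in $L^\infty(\Gamma)$.*

*(c) If $d=2$, the electrodes are congruent arcs centred at the angles $2\pi k/m$, and $M=m$, then $\mathcal F(\gamma_+)=\mathcal F(\gamma_-)$.*

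By (a), regular arrays with $m\le1/\delta$ cannot distinguish $\gamma_+$ from $\gamma_-$ at noise level $\delta$ when $M$ is a large multiple of $|\log\delta|$. So no method improves the dependence on $\delta$ in Theorem 2(a) and (b). By (c), no method improves the dependence on $h$ for equispaced electrodes in the plane.

Part (b) shows that the dependence on $h$ in Theorem 2 is sharp in every dimension. Indeed, for $M$ comparable to $1/h$, the exact data of $\gamma_+$ admit an $\eta$-solution with $\eta^2\le Ce^{-1/h}$ that lies within $be^{-1/h}$ of $\gamma_-$.

*Proof.* Let $\theta$ be the polar angle in the $(x_1,x_2)$-plane. Let $0\le\zeta\le1$ be a smooth function of $x_1^2+x_2^2$ that vanishes near zero and is not identically zero on $\Gamma$. Put
$$
\gamma_\pm=\frac{a+b}2\pm\frac{b-a}4M^{-s}\zeta\sin(M\theta).
$$
The function $\zeta\sin(M\theta)$ has $H^r$ norm at most $C_rM^r$ for $r\ge0$, and $L^2$ norm at least $c$. The inequality $\|f\|_{L^2}^2\le\|f\|_{H^{1/2}}\|f\|_{H^{-1/2}}$ gives the remaining norm bound. Both coefficients are invariant under rotation by $2\pi/M$. Rotation by $\pi/M$ exchanges them, so their costs agree.

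We will use separation of variables for a constant coefficient $\gamma\in\{0,b\}$. For spherical harmonics of degree $l\ge1$, the radial factor that equals $(r/\rho)^l$ for $r\le\rho$ continues as
$$
F_l(r)=A_l(r/\rho)^l+(1-A_l)(r/\rho)^{-(l+d-2)},\qquad A_l=\frac{\sigma_1l+\gamma\rho+\sigma_2(l+d-2)}{\sigma_2(2l+d-2)} .
$$
Here $\frac12\le A_l\le C$, and $(\rho/r)^lF_l(r)$ is a convex combination of $A_l$ and $1$. Hence
$$
\tfrac12(r/\rho)^l\le F_l(r)\le C(r/\rho)^l\quad(\rho\le r\le1),\qquad|F_l'(1)|\le C(1+l)F_l(1). \tag{21}
$$
These bounds also hold for $l=0$, where the radial factor is nondecreasing.

(a) Let $B_*=B(0,\sqrt\rho)$. For $f\in H^{1/2}(\partial B_*)$, let $Q_\gamma(f,f)$ be the minimum of
$$
\int_{B_*}\sigma|\nabla v|^2\,dx+\int_\Gamma\gamma v^2\,ds
$$
over all $v$ with trace $f$, and let $v_\gamma^f$ be the minimizer. The associated bilinear forms satisfy
$$
Q_\gamma(f,f')-Q_0(f,f')=\int_\Gamma\gamma\,v_\gamma^f\,v_0^{f'}\,ds. \tag{22}
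$$

Split $f=f_0+f_1$, where $f_0$ contains the Fourier modes in $\theta$ of order less than $M/2$ in absolute value. The forms $Q_{\gamma_\pm}$ couple two modes only if their orders differ by a multiple of $M$. On the low modes they are therefore invariant under all rotations in $\theta$. Thus $D=Q_{\gamma_+}-Q_{\gamma_-}$ satisfies $D(f_0,f_0)=0$.

The function $f_1$ contains only spherical harmonics of degree at least $M/2$. By (21), $\|v_0^{f_1}\|_{L^2(\Gamma)}\le C\rho^{M/4}\|f\|_{L^2}$. Now (22) and coercivity give
$$
|D(f,f)|=|D(f+f_0,f_1)|\le C\rho^{M/4}\|f\|^2_{H^{1/2}}\le C\rho^{M/4}Q_{\gamma_\pm}(f,f).
$$
By (1),
$$
I^T\mathcal F(\gamma)I=\max_{v\in H^1_\square}\Big(2I\cdot V-\sigma_2\int_{\Omega\setminus B_*}|\nabla v|^2\,dx-Q_\gamma(v|_{\partial B_*},v|_{\partial B_*})\Big).
$$
It follows that $\mathcal F(\gamma_\pm)\preceq(1+C\rho^{M/4})\mathcal F(\gamma_\mp)$. Since $\mathcal F(\gamma_\pm)\preceq\mathcal F(a)$, this proves the first assertion.

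For $h$-regular electrodes, every potential $u$ satisfies
$$
|U|\le Ch^{(1-d)/2}\|u\|_{L^2(\partial\Omega)},\qquad\|u\|^2_{H^{1/2}(\partial\Omega)}\le C|I||U|. \tag{23}
$$
Together these give $|U|\le Ch^{1-d}|I|$, which is the second assertion.

(b) Let $u=u_b^I$ and $f=u|_{\partial\Omega}$. Test the equation with $w=\sum_kI_k\vartheta_k$, where $\vartheta_k$ is defined in (8). By (21), $\|\partial_\nu u\|_{H^{-1}(\partial\Omega)}\le C\|f\|_{L^2}$. Hence
$$
|I|^2=\langle\sigma_2\partial_\nu u,w\rangle\le C\|f\|_{L^2}\|w\|_{H^1(\partial\Omega)}\le Ch^{(d-3)/2}\|f\|_{L^2}|I| .
$$
With (23), this gives $\|f\|^2_{H^{1/2}}\le Ch^{-1}\|f\|^2_{L^2}$. So at least half of $\|f\|_{L^2}^2$ is carried by spherical harmonics of degree at most $C/h$. By (21), we obtain $\|u\|_{L^2(\Gamma)}\ge e^{-C/h}|I|$.

Since $b-\gamma_\pm\ge(b-a)/4$, inequality (7) with $\hat\gamma=b$ and $v=u$ yields
$$
\mathcal F(b)\preceq\mathcal F(\gamma_\pm)-e^{-C/h}\,\mathrm{Id}.
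$$
Let $\gamma\in\mathcal A$ satisfy $\mathcal F(\gamma)\preceq\mathcal F(\gamma_\pm)$, and put $\lambda=e^{-1/h}$. By convexity and (a),
$$
\mathcal F\big((1-\lambda)\gamma+\lambda b\big)\preceq\mathcal F(\gamma_\pm)-\lambda e^{-C/h}\,\mathrm{Id}\preceq\mathcal F(\gamma_\mp),
$$
provided that $Mh$ is large enough. This proves (b).

(c) By rotational symmetry, the symmetric matrix $\mathcal F(\gamma_+)$ is circulant. The reflection $\theta\mapsto-\theta$ exchanges $\gamma_+$ and $\gamma_-$ and maps $\mathcal E_k$ to $\mathcal E_{-k}$, with indices taken modulo $m$. Therefore
$$
\mathcal F(\gamma_-)_{jk}=\mathcal F(\gamma_+)_{-j,-k}=\mathcal F(\gamma_+)_{kj}=\mathcal F(\gamma_+)_{jk}.\qquad∎
$$

## 4. Conclusion

The semidefinite program for the inverse Robin transmission problem is a convergent regularization method for arbitrary measurable coefficients between two known bounds. In smooth geometries it resolves the coefficient down to the scale $h+|\log\delta|^{-1}$, at the optimal rate and without knowledge of its smoothness. If a regular partition into $n$ cells is known, then $O(n)$ electrodes give exact recovery in every dimension.

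Our constants come in part from a compactness argument and are not explicit. The numerical criteria of [7] thus remain the way to certify a particular array. For $d\ge3$ we have not excluded that a different method achieves a better rate in $h$ from exact data. Finally, Lemma 1 is effective because potentials can approximate arbitrary functions on a hypersurface. This fails on sets with interior points, so an extension to the Calderón problem would need a further idea.
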